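\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{corollary}{\indent\sc Corollary}
\newtheorem{lemma}{\indent\sc Lemma}
\newtheorem{remark}{\indent\sc Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gor}{\hat{\gamma}_{\mathrm{or}}}

\title{Removing the cut-point bias without losing adaptivity\\
in regression models with a covariate threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of regression coefficients that change at an unknown
threshold of a covariate. The threshold lies in a known interval, and the
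observations outside this interval identify the coefficients. For the linear
model with independent mean zero errors, we construct an estimator that is
exactly unbiased in finite samples, for every threshold and every size of the
change, including zero. Suppose also that the covariates and the change are
bounded, that the errors have ten bounded moments, and that a fixed fraction
of the information lies outside the interval. Then the mean squared distance
from least squares with the threshold known is $O(N/n^2)$, where $N$ is the
effective number of observations whose side of the threshold is in doubt. For
normal errors, in jump and bent-line designs, no unbiased estimator improves
on this order at any parameter value with a nonzero change. For a normal mean
shift whose location is unrestricted, unbiasedness is compatible with
efficiency at interior locations when the squared standardized shift exceeds
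$c\log n$ with $c>2$, but not with $c<2$. For right censored transformation
models, under regularity conditions, we obtain an estimator whose limit laws
have mean zero along every bounded sequence of changes and thresholds. It is
as efficient as if the threshold were known whenever the change is of larger
order than $n^{-1/2}$.
\end{abstract}

\section{Introduction}
A regression model has a change-point based on a covariate threshold when its
linear predictor is
\begin{equation}\label{e.pred}
r(Z,Y)=\beta'Z+\omega'W\,\ind\{Y>\zeta\},\qquad
W=(1,Z_2')',\quad\omega=(\alpha,\eta')'.
\end{equation}
Here $Z$ is a covariate vector with subvector $Z_2$, $Y$ is a scalar
covariate, and the threshold $\zeta$ is an unknown point of a known interval
$[a,b]$. We call $\omega$ the threshold effect. The linear model for a
response $U$ is $U=r(Z,Y)+\varepsilon$. The transformation model for a
failure time $T$, in which $Z$ may depend on time, is
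\begin{equation}\label{e.trans}
\mathrm{P}[T>t\mid Z,Y]=\Lambda\left(\int_0^te^{r(Z(s),Y)}dA(s)\right),
\end{equation}
with $\Lambda$ known and $A$ an unknown increasing function. It includes the
Cox and proportional odds models.

Kosorok and Song \cite{ks07}, extending the work of Pons \cite{p03}, showed
that nonparametric maximum likelihood in (\ref{e.trans}) is adaptive: for a
fixed nonzero jump, $(\beta,\omega,A)$ is estimated to first order as well as
if $\zeta$ were known. In the linear model, least squares is adaptive for
fixed jumps \cite{c93}, slowly shrinking jumps \cite{h00} and bent lines
\cite{hls19}. These results do not cover an effect that is only a few
standard errors from zero. Such effects are common in studies of prognostic
markers, where the search for a cut-point is known to exaggerate them
\cite{alss94}. Choosing the cut-point on a separate sample does not remove
the bias, since subjects placed on the wrong side then dilute the effect.

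The available remedies are approximate or address a different question.
Cross-validation \cite{fs96} and shrinkage \cite{hss04} reduce the bias.
Andrews, Kitagawa and McCloskey \cite{akm21} obtain quantile-unbiased
estimators of the coefficient attached to the \emph{selected} cut-point. That
is a random target, and it differs from $\omega$ when the selection is wrong.
The resampling correction in \cite{la26} also concerns the selected subgroup.
Elliott and M\"uller \cite{em14} treat the true coefficients, and construct
tests for them. There is, of course, a simple unbiased estimator of $\omega$,
which discards all subjects with $Y\in(a,b]$. But if $(a,b]$ contains the
inner 80\% of the sample and a mean shift occurs at the median, its variance
is five times the variance attainable with $\zeta$ known. The question is
whether one estimator can be both unbiased and adaptive.

We answer this question in three steps. Firstly, for the linear model we
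construct an estimator that is exactly unbiased under arbitrary independent
mean zero errors. Under boundedness, moment and design conditions, a single
finite sample inequality shows that it is adaptive for fixed jumps, shrinking
jumps and bent lines. To our knowledge, no estimator with both properties was
known, even for a shift in a normal mean. Secondly, for normal errors we
determine what unbiasedness costs. In jump and bent-line designs, the excess
variance of our estimator has the smallest possible order at each parameter
value with $\omega\ne0$. For a mean shift with no known interval $[a,b]$, we
find the exact signal strength at which unbiased adaptation becomes possible.
Thirdly, under regularity conditions, we carry the construction over to model
(\ref{e.trans}) with right censoring. There the bias is removed to first
order for effects of every size, and adaptivity holds whenever
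$\sqrt n\|\omega\|\to\infty$.

The construction rests on one observation. If a subject is on the wrong side
of an estimated threshold, then so is every subject between it and that
threshold. From those other subjects we can compute a weight that has mean
exactly zero in this event, and is close to one when the subject is clearly
on the correct side. We multiply the subject's residual by this weight. One
of the two independent factors always has mean zero, and we do not need to
know which.

Several ingredients have precedents. Andrews and Armstrong \cite{aa17}
obtained exact unbiasedness together with efficiency under strong
identification for instrumental variables, by a different method. Products of
independent statistics supply the nonlinear unbiased estimators discussed in
\cite{pp24}. For sparse normal means, \cite{jbhe11} gives variance bounds and
unbiased estimators tuned to one specified parameter value. Rotating the
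roles of subsamples in a one-step estimator goes back at least to \cite{s86}.

Section~2 gives the assumptions. The estimator for the linear model is
defined in section~3, and its variance is studied in section~4. Section~5
treats thresholds with unrestricted location, and section~6 treats right
censored transformation models. Section~7 comments on implementation, and
section~8 contains the proofs.

\section{The data set-up and model assumptions}

\subsection{The linear model}
We regard the covariates as fixed and order the subjects so that
$Y_1\le\cdots\le Y_n$. The vector $Z_i\in\re^d$ includes the constant, so
$W_i$ is a subvector of $Z_i$. Let $k$, $k_a$ and $k_b$ count the $Y_i$ not
exceeding $\zeta$, $a$ and $b$, respectively. We take the integer
$k\in[k_a,k_b]$ as the threshold parameter. With $\gamma=(\beta',\omega')'$
and $x_i(l)=(Z_i',W_i'\ind\{i>l\})'$, the model is
\[
U_i=x_i'\gamma+\varepsilon_i,\qquad x_i\equiv x_i(k),\qquad i=1,\ldots,n.
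\]
An estimator is \emph{unbiased} if it is integrable with mean $\gamma$ for
all $\gamma$ and all $k\in[k_a,k_b]$. Subjects with $i\le k_a$ or $i>k_b$ are
called \emph{anchors}; for them $x_i$ is known. We divide the subjects into
four folds $F_1,\ldots,F_4$ without using the responses. We assume:
\begin{itemize}
\item[A1:] The $\varepsilon_i$ are independent and have mean zero.
\item[A2:] In each fold, the sum of $x_ix_i'$ over the anchors is
nonsingular.
\item[A3:] $\|Z_i\|\le K$, $\|\omega\|\le K$ and
$\E|\varepsilon_i|^{10}\le K$, and the sum of $x_ix_i'$ over all anchors has
smallest eigenvalue at least $n/K$.
\item[A4:] For every fold $F_f$ and every interval $J$ of indices,
$\|\sum_{i\in J\cap F_f}Z_iZ_i'-\frac14\sum_{i\in J}Z_iZ_i'\|\le K$.
\end{itemize}
Only A1 and A2 are needed for unbiasedness. The errors may be skewed and
heteroscedastic. Conditions A3 and A4 are used to bound the variance, and
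they imply A2 for large $n$. Condition A4 places no restriction on a bounded
design:

\begin{lemma}\label{l.folds}
The folds can be chosen so that the norm in A4 never exceeds
$16d^2\max_i\|Z_i\|^2$.
\end{lemma}

\subsection{The right censored transformation model}
We observe $n$ i.i.d.\ copies of $X=(V,\delta,Z,Y)$, where $V=T\wedge C$,
$\delta=\ind\{T\le C\}$, and $T$ follows (\ref{e.trans}). Now $Z$ does not
include the constant. The true values $(\beta_0,A_0)$ and the law of
$(C,Z,Y)$ are fixed. The effect $\omega_n$ and the threshold
$\zeta_n\in[a,b]$ may vary with $n$ in any manner. We write
$\psi=(\beta,\omega,A)$ and $\psi_n=(\beta_0,\omega_n,A_0)$, and we denote
the law of $X$ by $P_n$ and the empirical measure by $\pp_n$.

As in \cite{ks07}, let $\cH$ consist of the triples
$h=(h_\beta,h_\omega,h_A)$ with $h_A$ of bounded variation on $[0,\tau]$, and
view $\psi$ as the functional
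$\psi(h)=h_\beta'\beta+h_\omega'\omega+\int h_AdA$. The norm $\|h\|_v$ is the
sum of the two Euclidean norms, the supremum of $|h_A|$ and the total
variation of $h_A$. The Hilbert norm $\|h\|_2$ uses $L_2[0,\tau]$ for the
last component. For a linear functional $e$, put
$\|e\|=\sup_{\|h\|_v\le1}|e(h)|$. On differences of parameters this is
equivalent to the uniform norm. We assume:
\begin{itemize}
\item[B1:] $C\le\tau<\infty$ is independent of $T$ given $(Z,Y)$, and
$\mathrm{P}[C=\tau\mid Z,Y]>0$ almost surely. The paths of $Z$ are
left-continuous, uniformly bounded and of uniformly bounded variation.
\item[B2:] $G=-\log\Lambda$ has four continuous derivatives on $[0,\infty)$,
with $G(0)=0$, $\dot G>0$ and $\ddot\Lambda>0$.
\item[B3:] $A_0(0)=0$, and $A_0$ has a positive continuous derivative on
$[0,\tau]$. The $\omega_n$ lie in a compact subset of the interior of a known
compact set $\Omega$.
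\item[B4:] The events $\{Y\le a\}$ and $\{Y>b\}$ have positive probability,
and $\var[Z(t_1)\mid Y\le a]$ and $\var[Z(t_2)\mid Y>b]$ are positive
definite for some $t_1,t_2\in(0,\tau]$.
\item[B5:] $Y$ has no atoms in $[a,b]$, and
$\E[\ind\{Y\in J\}\int_0^\tau WW'dt]$ is positive definite for every interval
$J\subset[a,b]$ with $\mathrm{P}[Y\in J]>0$.
\item[C1:] The subjects with $Y\le a$ provide an estimator
$(\tilde\beta,\tilde A)$, with $\tilde A$ increasing, such that
$h_\beta'(\tilde\beta-\beta_0)+\int h_Ad(\tilde A-A_0)
=\pp_n\varphi(h)+o_P(n^{-1/2})$ uniformly over $\|h\|_v\le1$. The functions
$\varphi(h)$ are linear in $h$, have mean zero, vanish on $\{Y>a\}$, and form
a bounded Donsker class. The limit of $\sqrt n(\tilde A-A_0)$ has continuous
paths.
\end{itemize}
Conditions B1--B4 are close to those of \cite{ks07}, with slightly more
smoothness and without the requirement $\omega\ne0$. Condition B5 allows the
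bent line $Z_2=Y$, $\alpha=-\eta\zeta$. Condition C1 concerns an ordinary
transformation model, with no change-point and a fixed true parameter. It is
the usual limit theorem for the nonparametric maximum likelihood estimator in
such models. See \cite{mrv97} for proportional odds, \cite{klf04} for frailty
transformations, and \cite{zl06} for a general class that includes the Cox
model.

\section{An exactly unbiased estimator}
Let $\tilde\gamma_f$ be the least squares estimator computed from the anchors
in $F_f$. It is unbiased whatever the value of $k$. The estimator is built in
three steps.

\emph{Step 1.} The first fold, called the pilot, proposes a threshold. Let
$\hat k$ be the smallest minimizer of
$\sum_{i\in F_1}(U_i-x_i(l)'\tilde\gamma_1)^2$ over $l\in[k_a,k_b]$, and put
\[
\hat x_i=x_i(\hat k),\qquad
\check x_i=(Z_i',W_i'\ind\{i\le\hat k\})',\qquad
d_i=(\hat x_i-\check x_i)'\tilde\gamma_1 .
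\]
Thus $\check x_i$ is the true regressor of subject $i$ if the pilot has
misplaced it.

\emph{Step 2.} The second and third folds check the proposal. For a subject
$i$ that is not an anchor, let $J_i=\{i,\ldots,\hat k\}$ if $i\le\hat k$, and
$J_i=\{\hat k+1,\ldots,i\}$ otherwise. For $f=2,3$ define
\begin{equation}\label{e.weights}
\rho_{if}=\frac{\sum_{l\in J_i\cap F_f}d_l\,(U_l-\check x_l'\tilde\gamma_f)}
{1+\sum_{l\in J_i\cap F_f}d_l^2},\qquad
w_i=1-(1-\rho_{i2})(1-\rho_{i3}).
\end{equation}
For anchors put $w_i=1$.

\emph{Step 3.} The fourth fold takes one weighted least squares step:
\begin{equation}\label{e.step}
\hat\gamma^{(4)}=\tilde\gamma_4+\hat M^{-1}\sum_{i\in F_4}
w_i\hat x_i(U_i-\hat x_i'\tilde\gamma_4),\qquad
\hat M=\sum_{i\in F_4}\hat x_i\hat x_i'.
\end{equation}
The estimator $\hat\gamma_n$ is the average of (\ref{e.step}) over the four
cyclic rotations of the folds. With all $w_i=1$ it would be ordinary least
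squares with sample splitting.

\begin{theorem}\label{t.unb}
Under A1 and A2, $\hat\gamma_n$ is integrable and $\E\hat\gamma_n=\gamma$,
for every $\gamma$ and every $k\in[k_a,k_b]$.
\end{theorem}

\begin{remark}
Exactness matters when estimates are pooled. Suppose that $R$ independent
studies of bounded size share the effect $\omega$, but each has its own
threshold, as happens when assays differ. A bias common to the studies
persists as $R\to\infty$. The average of our estimators of $\omega$ has no
bias, however weak the evidence in each study.
\end{remark}

\section{Adaptivity and the cost of unbiasedness}
Let $M=\sum_{i=1}^nx_ix_i'$, and let $\gor=M^{-1}\sum_{i=1}^nx_iU_i$ be the
least squares estimator of an oracle who knows $k$. For $k_a<i\le k_b$, let
$I_i=\{i,\ldots,k\}$ if $i\le k$, and $I_i=\{k+1,\ldots,i\}$ otherwise. Put
\[
\Delta_i=\sum_{l\in I_i}(\omega'W_l)^2,\qquad
N=1+\sum_{k_a<i\le k_b}(1+\Delta_i)^{-2}.
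\]
The quantity $\Delta_i$ is the squared change in the mean vector when the
threshold is moved past subject $i$. The side of subject $i$ is in doubt when
$\Delta_i$ is not large, and $N$ is a smoothed count of such subjects.

\begin{theorem}\label{t.upper}
Under A1, A3 and A4, there are constants $C$ and $n_0$, depending only on $K$
and $d$, such that
\[
\E\|\hat\gamma_n-\gor\|^2\le CN/n^2\qquad\text{for all }n\ge n_0 .
\]
In particular, $\sqrt n(\hat\gamma_n-\gor)\to0$ in mean square along every
sequence of designs and parameters satisfying these conditions with $N=o(n)$.
\end{theorem}

The next result bounds the excess variance of every unbiased estimator from
below. It holds at each parameter value separately, so it applies even to an
estimator designed for that value.

\begin{theorem}\label{t.lower}
Let the errors be independent standard normal and let $M$ be nonsingular.
Every unbiased estimator $\bar\gamma$ satisfies, at every $(\gamma,k)$ and
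for every $i$ with $\Delta_i>0$,
\[
\E\|\bar\gamma-\gamma\|^2-\mathrm{tr}\,M^{-1}=\E\|\bar\gamma-\gor\|^2
\ge\frac{\|\sum_{l\in I_i}W_lW_l'\omega\|^2}{\|M\|^2(e^{\Delta_i}-1)} .
\]
\end{theorem}

The two bounds match in the principal examples. In a \emph{jump design}, the
smallest eigenvalue of $\sum_{l\in I_i}W_lW_l'$ is at least $|I_i|/K$
whenever $|I_i|\ge K$. In the \emph{bent-line design}, $Y_i=i/n$,
$W_i=(1,Y_i)'$ and $\omega'W_i=\eta(Y_i-Y_k)$. The statistician is not told
that the line is continuous.

\begin{corollary}\label{c.match}
Assume A3, A4, independent standard normal errors, $k_b-k_a\ge n/K$ and
$\omega\ne0$. Then $N\asymp\min\{n,\|\omega\|^{-2}\}$ in a jump design, and
$N\asymp\min\{n,(n/|\eta|)^{2/3}\}$ in the bent-line design. In both cases,
\[
\E\|\hat\gamma_n-\gamma\|^2-\mathrm{tr}\,M^{-1}\;\asymp\;
\inf_{\bar\gamma\ \mathrm{unbiased}}\E\|\bar\gamma-\gamma\|^2
-\mathrm{tr}\,M^{-1}\;\asymp\;N/n^2 .
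\]
These relations hold for $n\ge n_0$, with $n_0$ and the implied constants
depending only on $K$ and $d$.
\end{corollary}

For a fixed jump, therefore, an exactly unbiased estimator that does not know
the threshold gives up the equivalent of a bounded number of observations. In
both designs, adaptivity holds if and only if $n\|\omega\|^2\to\infty$.

\section{Thresholds with unrestricted location}
Condition A3 requires the anchors to make up a fixed fraction of the sample.
To see what happens without this, consider the normal mean shift
\[
U_i=\beta+\alpha\ind\{i>k\}+\varepsilon_i,\qquad
\varepsilon_i\ \text{i.i.d.}\ N(0,1),
\]
and require unbiasedness for $\alpha$ at all $(\beta,\alpha)\in\re^2$ and all
$k\in\{1,\ldots,n-1\}$. The only linear unbiased estimator is then $U_n-U_1$.
The oracle variance is $v_k=n/\{k(n-k)\}$, and the squared standardized shift
is $m^2=\alpha^2/v_k$. For $c>0$ and $0<\epsilon<1/2$, let
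\[
\Theta_n(c,\epsilon)=\{(\beta,\alpha,k):\ \epsilon\le k/n\le1-\epsilon,\
|\alpha|\le1/\epsilon,\ m^2\ge c\log n\}.
\]

\begin{theorem}\label{t.free}
In the normal mean shift model with unrestricted location:
\begin{itemize}
\item[(i)] There are unbiased estimators $\hat\alpha_n$ such that
$\sup_{\Theta_n(c,\epsilon)}\var(\hat\alpha_n)/v_k\to1$ for every $c>2$ and
every $\epsilon$.
\item[(ii)] Any unbiased estimators $\bar\alpha_n$ satisfy
$\sup_{\Theta_n(c,\epsilon)}\var(\bar\alpha_n)/v_k\to\infty$ for every $c<2$
and every $\epsilon$.
\end{itemize}
\end{theorem}

Detecting a shift at an unrestricted location requires only $m^2$ of order
$\log\log n$ \cite{vflr23}. Unbiased adaptation thus has its own, higher,
boundary. With a known interval as in A3, this boundary drops from $2\log n$
to any diverging sequence.

\section{Transformation models under right censoring}

\subsection{Score and information operators}
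We say that a subject is in regime $j=1$ if $Y\le\zeta_n$, and in regime
$j=2$ otherwise. Let $j_z(y)=1+\ind\{y>z\}$. For a vector $v$ of the same
dimension as $\omega$, define
\[
l(\beta,v,A)=\delta\{\log\dot G(H)+r(V)\}-G(H),\qquad
r=\beta'Z+v'W,\quad H=\int_0^Ve^rdA .
\]
Up to a term that does not involve $(\beta,v)$, this is the log-likelihood of
one subject, with $v=0$ in regime 1 and $v=\omega$ in regime 2. Write $r_j$
and $H_j$ for the corresponding values of $r$ and $H$. For $g\in\cH$ put
$f_j=g_\beta'Z+\ind\{j=2\}g_\omega'W+g_A$, and let
$\phi=\dot G-\delta\ddot G/\dot G$. The score in regime $j$ is
\[
S_j(\psi)(g)=\delta f_j(V)-\phi(H_j)\int_0^Vf_je^{r_j}dA .
\]
Its derivative with respect to $\psi$ in the direction $e$ is
$-e(s_j(\psi)g)$, where $s_j(\psi)g\in\cH$ has components
\begin{equation}\label{e.hess}
\begin{gathered}
(s_jg)_A(t)=\ind\{V\ge t\}e^{r_j(t)}
\Big\{\phi(H_j)f_j(t)+\dot\phi(H_j)\int_0^Vf_je^{r_j}dA\Big\},\\
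(s_jg)_\beta=\int Z\,(s_jg)_A\,dA,\qquad
(s_jg)_\omega=\ind\{j=2\}\int W\,(s_jg)_A\,dA .
\end{gathered}
\end{equation}
These are the operators of \cite{ks07}, written separately for the two
regimes. With the threshold known, the score is
$S_n^{\ast}=S_{j_{\zeta_n}(Y)}(\psi_n)$ and the information operator is
$\sigma_n=P_ns_{j_{\zeta_n}(Y)}(\psi_n)$. We check in section~8 that
$\sigma_n$ is invertible. The efficient influence function for $\psi(h)$ is
then $S_n^{\ast}(\sigma_n^{-1}h)$.

\subsection{The estimator}
Fix $h\in\cH$. The target $\psi(h)$ may be any regression coefficient, or
$A(t)$. Divide the sample, without looking at the data, into three folds
$F_f$ whose sizes $n_f$ differ by at most one. Let $\pp^f$ be their empirical
measures. In each fold, compute $(\tilde\beta,\tilde A)$ as in C1, and let
$\tilde\omega$ maximize $\pp^f\ind\{Y>b\}l(\tilde\beta,v,\tilde A)$ over
$v\in\Omega$. Call the result $\tilde\psi_f$. The first fold is again the
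pilot. Write $\hat\omega$ for its estimate of $\omega$, and put
$\hat m=\sqrt n\|\hat\omega\|$.

The residuals in (\ref{e.weights}) are replaced by the centered likelihood
ratios
\[
\xi_1(\psi,v)=e^{l(\beta,\omega-v,A)-l(\beta,\omega,A)}-1,\qquad
\xi_2(\psi,v)=e^{l(\beta,v,A)-l(\beta,0,A)}-1 .
\]
For every $v$, $\xi_j(\psi_n,v)$ has conditional mean zero for a subject who
is \emph{not} in regime $j$. For $y\in(a,b]$, let $J_1(y)=(y,b]$ and
$J_2(y)=(a,y]$. If $y$ is not in regime $j$, then no point of $J_j(y)$ is.
Define
\[
Q_{jf}(y)=n_f\,\pp^f\ind\{Y\in J_j(y)\}\xi_j(\tilde\psi_f,\hat\omega),\qquad
w_j(y)=\frac{Q_{j2}(y)}{Q_{j1}(y)}\,\ind\{Q_{j1}(y)>1+\hat m^{3/2}\}.
\]
For $y\notin(a,b]$, let $w_j(y)$ be the indicator that $y$ is in regime $j$,
which is known.

The pilot also estimates $\sigma_n^{-1}h$. Let $\hat\zeta$ be the supremum of
the $y\in(a,b]$ with $Q_{11}(y)>1+\hat m^{3/2}$, or $a$ if there are none,
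and let $\hat\sigma=\pp^1s_{j_{\hat\zeta}(Y)}(\tilde\psi_1)$. Let $\hat h$
minimize, to within $1/n$,
\begin{equation}\label{e.tik}
\|\hat\sigma g-h\|_2+n^{-1/4}\|g\|_v
\end{equation}
over the countable set of $g$ with rational Euclidean components and with
$g_A$ a step function having rational values and jump times. The third fold
takes the step
\begin{equation}\label{e.onestep}
\hat\psi^{(3)}(h)=\tilde\psi_3(h)+
\pp^3\sum_{j=1}^2w_j(Y)S_j(\tilde\psi_3)(\hat h).
\end{equation}
The estimator $\hat\psi_n(h)$ is the average over the three cyclic rotations
of the folds.

\begin{theorem}\label{t.surv}
Assume B1--B5 and C1, and fix $h\in\cH$.
\begin{itemize}
\item[(i)] For every sequence $(\omega_n,\zeta_n)$, the sequence
$\sqrt n\{\hat\psi_n(h)-\psi_n(h)\}$ is tight, and each of its limit laws has
mean zero and finite variance.
\item[(ii)] If $n\|\omega_n\|^2\to\infty$, then
$\sqrt n\{\hat\psi_n(h)-\psi_n(h)\}
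=\sqrt n\,\pp_nS_n^{\ast}(\sigma_n^{-1}h)+o_P(1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) covers the contiguous alternatives $\omega_n=\omega_\ast/\sqrt n$,
under which the threshold cannot be estimated consistently. It cannot in
general be strengthened to regularity. Suppose that an estimator satisfying
(ii) had the same limit law for all $(\omega_\ast,\zeta)$. Letting
$\omega_\ast$ diverge slowly with $n$ shows that this law is the efficient
normal law for the known threshold $\zeta$ at $\omega=0$. This is impossible
whenever the variance of that law depends on $\zeta$.
\end{remark}

\section{Implementation}
In the linear model, $\hat k$ and all the weights are obtained from
cumulative sums. Once the subjects are sorted and the folds are chosen, the
computation takes $O(n)$ operations for fixed $d$. Theorem~\ref{t.unb} holds
for any folds satisfying A2, and averaging over several such partitions
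preserves unbiasedness. The constant 1 in the denominator of
(\ref{e.weights}) suits errors of roughly unit scale, and any fixed positive
number can replace it. Some weights will be negative, and truncating them
would bring back the bias.

The results have three limitations. The constant in theorem~\ref{t.upper} has
not been optimized, and we report no numerical study. In the censored model,
unbiasedness is asymptotic rather than exact. Finally, the estimators need
not be asymptotically normal when $\sqrt n\|\omega\|$ is bounded, so our
results justify Wald intervals only in the cases where adaptivity holds.

\section{Proofs}
Throughout, $C$ and $c$ denote positive constants that may change from line
to line. In the proof of theorem~\ref{t.free}, $c$ keeps its meaning from
section~5.

\medskip
{\it Proof of lemma~\ref{l.folds}.} B\'ar\'any and Grinberg \cite{bg81}
proved the following. If $\mathcal C_1,\mathcal C_2,\ldots$ are subsets of
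the unit ball of a $p$-dimensional normed space, each containing $0$ in its
convex hull, then one can choose $c_i\in\mathcal C_i$ so that all partial
sums of the $c_i$ have norm at most $2p$. Apply this to quadruples of
$d\times d$ matrices, normed by the largest of the four operator norms. Let
$\mathcal C_i$ consist of the four elements
$((\ind\{f=f'\}-\frac14)Z_iZ_i')_{f\le4}$, $f'=1,\ldots,4$, divided by
$\max_l\|Z_l\|^2$. They average to zero. Assign subject $i$ to the chosen
fold $f'$. A sum over an interval is a difference of two partial sums, and
$p=4d^2$. $\Box$

\medskip
{\it Proof of theorem~\ref{t.unb}.} By the Cauchy--Schwarz inequality and
$\sqrt D/(1+D)\le1/2$, we have $|\rho_{if}|\le C\sum_{l\in F_f}|U_l|$, where
$C$ depends only on the design. The matrix $\hat M$ takes finitely many
values, all nonsingular by A2. Hence
\begin{equation}\label{e.int}
\|\hat\gamma^{(4)}\|\le C\prod_{f=2}^4\Big(1+\sum_{l\in F_f}|U_l|\Big),
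\end{equation}
and the right side is integrable by independence.

Let $\E_1$ denote expectation given the pilot. Let $\cM$ be the set of
misplaced subjects, that is, the $i$ with
$k\wedge\hat k<i\le k\vee\hat k$. Given the pilot, $w_i$ is independent of
the fourth fold, so for $i\in F_4$,
\[
\E_1[w_i(U_i-\hat x_i'\tilde\gamma_4)]
=\E_1[w_i]\,(x_i-\hat x_i)'\gamma .
\]
If $i\notin\cM$, the second factor is zero. If $i\in\cM$, then
$J_i\subset\cM$, so that $\check x_l=x_l$ for all $l\in J_i$. It follows that
$\E_1\rho_{i2}=\E_1\rho_{i3}=0$. These two variables are conditionally
independent, and hence $\E_1w_i=0$. Thus
$\E_1\hat\gamma^{(4)}=\E\tilde\gamma_4=\gamma$. The other rotations are
treated in the same way. $\Box$

\medskip
For theorem~\ref{t.upper} we need a bound on the error of the pilot. Put
\[
e_f=\tilde\gamma_f-\gamma,\qquad
\hat\Delta=\sum_{l\in\cM}(\omega'W_l)^2,\qquad
\Xi=1+\hat\Delta^{1/2}+\sqrt n\|e_1\| .
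\]

\begin{lemma}\label{l.pilot}
Under A1, A3 and A4, for $n\ge n_0$, we have $\E(\sqrt n\|e_f\|)^{10}\le C$
and $\E\,\Xi^8\le C$.
\end{lemma}

{\it Proof.} The Marcinkiewicz--Zygmund and Doob inequalities give, for
constants $a_l$,
\begin{equation}\label{e.mz}
\E\max_t\Big|\sum_{l\le t}a_l\varepsilon_l\Big|^{10}
\le C\Big(\sum_la_l^2\Big)^5,
\end{equation}
and the same holds with the order of summation reversed. By A3 and A4, the
sum of $x_ix_i'$ over the anchors of any fold has smallest eigenvalue at
least $cn$. The first claim follows.

Let $g_l=(x_l-\hat x_l)'\gamma$. On $\cM$ we have
$x_l-\hat x_l=\pm(0',W_l')'$ and $g_l=\pm\omega'W_l$, with one sign
throughout. Since $\hat k$ fits the pilot at least as well as $k$ does,
\[
\sum_{l\in\cM\cap F_1}\left\{(\varepsilon_l+g_l-\hat x_l'e_1)^2
-(\varepsilon_l-x_l'e_1)^2\right\}\le0 .
\]
Put $D=\sum_{\cM\cap F_1}g_l^2$. Expand the squares, and use
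$2|\sum g_l\hat x_l'e_1|\le D/4+Cn\|e_1\|^2$ and
$2\|e_1\|\,\|\sum W_l\varepsilon_l\|\le
n\|e_1\|^2+n^{-1}\|\sum W_l\varepsilon_l\|^2$. This gives
\[
\frac D4\le\max_J\Big\{2\Big|\sum_{l\in J}\omega'W_l\varepsilon_l\Big|
-\frac{V_J}2\Big\}+Cn\|e_1\|^2
+\frac1n\max_J\Big\|\sum_{l\in J}W_l\varepsilon_l\Big\|^2,
\]
where $V_J=\sum_J(\omega'W_l)^2$, and $J$ ranges over the empty set and the
sets $I_i\cap F_1$. These sets form two nested families. By (\ref{e.mz}), the
last two terms have bounded fifth moments. If the first term exceeds $t>0$,
then for some integer $p\ge0$ there is a $J$ with $V_J\le2^pt$ and
$|\sum_J\omega'W_l\varepsilon_l|\ge2^pt/8$. By (\ref{e.mz}), this has
probability at most $\sum_pC(2^pt)^{-5}\le Ct^{-5}$. Therefore $\E D^4\le C$.
Finally, $\hat\Delta\le4D+C$ by A4. $\Box$

\medskip
{\it Proof of theorem~\ref{t.upper}.} We first bound the weights. Let
$\bar d_l=(\hat x_l-\check x_l)'\gamma=\pm\omega'W_l$ and
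$D_{if}=\sum_{J_i\cap F_f}d_l^2$. For $l\in F_f$,
\begin{equation}\label{e.res}
U_l-\check x_l'\tilde\gamma_f
=\bar d_l\ind\{l\notin\cM\}+\varepsilon_l-\check x_l'e_f .
\end{equation}
Consequently,
\[
(1+D_{if})(1-\rho_{if})=1+\sum_{l\in J_i\cap F_f}d_l
\left\{(d_l-\bar d_l)+\bar d_l\ind\{l\in\cM\}+\check x_l'e_f
-\varepsilon_l\right\}.
\]
Apply the Cauchy--Schwarz inequality to the first three terms in braces, and
use independence for the fourth. Since
$\sum_l(d_l-\bar d_l)^2\le Cn\|e_1\|^2$, we obtain
\[
\E_1(1-\rho_{if})^2\le C\,\Xi^2/(1+D_{if}),\qquad f=2,3 .
\]
For every $i$ that is not an anchor, $I_i\subset J_i\cup\cM$. By A4,
\[
\Delta_i\le4\sum_{l\in J_i\cap F_f}\bar d_l^{\,2}+C+\hat\Delta
\le8D_{if}+C\,\Xi^2,
\]
so $1+\Delta_i\le C\,\Xi^2(1+D_{if})$. The two factors of $1-w_i$ are
conditionally independent, whence
$\E_1(1-w_i)^2\le C\,\Xi^8(1+\Delta_i)^{-2}$ and
\begin{equation}\label{e.w1}
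\E_1\sum_i(1-w_i)^2\le C\,\Xi^8N .
\end{equation}
If $i\in\cM$, the first term of (\ref{e.res}) vanishes on $J_i$, so
$\E_1\rho_{if}^2\le CD_{if}/(1+D_{if})^2\le C$. For such $i$ we also have
$\Delta_i\le\hat\Delta$. Therefore
\begin{equation}\label{e.w2}
\max_{i\in\cM}\E_1w_i^2\le C,\qquad
|\cM|\le(1+\hat\Delta)^2N\le\Xi^4N .
\end{equation}

Now insert $U_i-\hat x_i'\tilde\gamma_4=\varepsilon_i+g_i-\hat x_i'e_4$ into
(\ref{e.step}). With all sums taken over $F_4$,
\[
\hat M(\hat\gamma^{(4)}-\gamma)=\sum x_i\varepsilon_i
+\sum(w_i\hat x_i-x_i)\varepsilon_i+\sum_{i\in\cM}w_i\hat x_ig_i
+\sum(1-w_i)\hat x_i\hat x_i'e_4 .
\]
Call the last three terms $R_1$, $R_2$ and $R_3$. The weights are independent
of the fourth fold, so
\begin{align*}
\E_1\|R_1\|^2&\le C\Big\{\E_1\sum(1-w_i)^2+|\cM|\Big\},\\
\E_1\|R_2\|^2&\le C\hat\Delta\sum_{i\in\cM}\E_1w_i^2,\\
\E_1\|R_3\|^2&\le C\,\E(n\|e_4\|^2)\;\E_1\sum(1-w_i)^2 .
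\end{align*}
Each bound is at most $C\,\Xi^8N$, by (\ref{e.w1}) and (\ref{e.w2}). Both
$\|\hat M^{-1}\|$ and $\|M^{-1}\|$ are at most $C/n$, and
$\|\hat M-M/4\|\le C(1+|\cM|)$ by A4. Since $|\cM|\le n$,
\[
\E_1\Big\|(\hat M^{-1}-4M^{-1})\sum_{i\in F_4}x_i\varepsilon_i\Big\|^2
\le Cn^{-3}(1+|\cM|)^2\le C\,\Xi^4N/n^2 .
\]
Lemma~\ref{l.pilot} now gives
$\E\|\hat\gamma^{(4)}-\gamma-4M^{-1}\sum_{F_4}x_i\varepsilon_i\|^2\le CN/n^2$.
The average of the leading term over the four rotations is $\gor-\gamma$.
$\Box$

\medskip
{\it Proof of theorem~\ref{t.lower}.} In the submodel with $k$ fixed, $\gor$
is complete and sufficient. Hence $\E[\bar\gamma\mid\gor]=\gor$, which gives
the equality. For the inequality we apply the argument of Chapman and Robbins
\cite{cr51} to the statistic $R=\bar\gamma-\gor$. Let $k'=i-1$ if $i\le k$,
and $k'=i$ otherwise. Passing from $(\gamma,k)$ to $(\gamma,k')$ changes the
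mean of $U_l$ by $\pm\omega'W_l$ for $l\in I_i$, with one sign throughout,
and changes nothing else. The likelihood ratio $L$ of the two laws therefore
has variance $e^{\Delta_i}-1$. Since $\bar\gamma$ is unbiased under both,
\[
\E[R(L-1)]=\mp M^{-1}\sum_{l\in I_i}x_lW_l'\omega .
\]
As $W_l$ is a subvector of $x_l$, the norm of the right side is at least
$\|\sum_{I_i}W_lW_l'\omega\|/\|M\|$. The Cauchy--Schwarz inequality completes
the proof. $\Box$

\medskip
{\it Proof of corollary~\ref{c.match}.} In a jump design,
$\Delta_i\le K^2|I_i|\|\omega\|^2$, and $\Delta_i\ge|I_i|\|\omega\|^2/K$ when
$|I_i|\ge K$. In the bent-line design, $\Delta_i\asymp\eta^2|I_i|^3/n^2$ when
$|I_i|\ge2$. In the two cases respectively, put
\[
t=\left\lceil K\vee\left(\frac n{4K}\wedge\|\omega\|^{-2}\right)\right\rceil,
\qquad
t=\left\lceil\frac n{4K}\wedge\Big(\frac n{|\eta|}\Big)^{2/3}\right\rceil .
\]
Summing $(1+\Delta_i)^{-2}$ gives $N\le Ct$. One side of $k$ contains at
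least $n/(2K)$ subjects that are not anchors. So for large $n$ there is an
$i$ with $|I_i|=t$, and it satisfies $0<\Delta_i\le C$. This shows that
$N\ge ct$. For this $i$,
\[
\Big\|\sum_{l\in I_i}W_lW_l'\omega\Big\|^2\ge ct\Delta_i .
\]
In a jump design this follows from the eigenvalue condition. In the bent-line
design it follows from the first coordinate, which has order $|\eta|t^2/n$.
Since $\|M\|\le Cn$, theorem~\ref{t.lower} bounds the excess variance of
every unbiased estimator below by $ct/n^2$. The matching upper bound follows
from theorems~\ref{t.unb} and~\ref{t.upper} and the equality in
theorem~\ref{t.lower}. $\Box$

\medskip
{\it Proof of theorem~\ref{t.free}.} (i) Fix an integer $L\ge3$. Put
$s=\lfloor n/L\rfloor$ and $\cD=\{s+1,\ldots,n-s\}$, and let $\cD'$ consist
of every $L$th element of $\cD$. Consider the largest absolute standardized
difference of means over all splits of $\cD$ into a left and a right part.
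When the responses in $\cD$ have a common mean, this statistic has a known
continuous law. By the law of the iterated logarithm, its median $c_n$ is
$O(\sqrt{\log\log n})$. Let $w=1$ if the statistic exceeds $c_n$, and $w=-1$
otherwise. Define $w'$ from $\cD'$ in the same way.

Let $\alpha^{(0)}=U_n-U_1$. Let $\alpha^{(1)}$ be the mean of the last $s$
responses minus the mean of the first $s$. Let $\alpha^{(2)}$ be the
estimator of section~3, computed from the subjects outside $\cD'$, with the
first and last $s$ subjects as anchors and with the folds assigned
cyclically. Put
\[
\hat\alpha_{n,L}=\alpha^{(0)}+w\,(\alpha^{(1)}-\alpha^{(0)})
+w'(\alpha^{(2)}-\alpha^{(1)}).
\]
In each product the factors are independent, and they are integrable by
(\ref{e.int}). If $s\le k\le n-s$, both differences have mean zero. Otherwise
the responses in $\cD$ have a common mean, and $\E w=\E w'=0$. Thus
$\hat\alpha_{n,L}$ is unbiased for every $k\in\{1,\ldots,n-1\}$.

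Given $c>2$ and $\epsilon$, take $L>1/\epsilon$ so large that
$c'\equiv c\{1-1/(L\epsilon)\}^2>2$. The following bounds are uniform over
$\Theta_n(c,\epsilon)$. At the true split of $\cD$, the standardized
difference is normal with unit variance and squared mean
$\alpha^2(k-s)(n-s-k)/(n-2s)\ge c'\log n$. Hence
\[
\mathrm{P}[w=-1]\le\exp\{-(\sqrt{c'\log n}-c_n)^2/2\}=o(1/n).
\]
For $\cD'$ the squared mean is at least a positive multiple of $\log n$, so
$\mathrm{P}[w'=-1]\to0$. Now
\[
\hat\alpha_{n,L}-\alpha^{(2)}=(1-w)(\alpha^{(0)}-\alpha^{(1)})
+(1-w')(\alpha^{(1)}-\alpha^{(2)}).
\]
The two differences have second moments $O(1)$ and $O(1/n)$, the latter by
theorem~\ref{t.upper}. By independence, the left side has second moment
$o(1/n)$. Theorem~\ref{t.upper} applies to $\alpha^{(2)}$ with
$N\le C(1+\alpha^{-2})=O(n/\log n)$. Removing $\cD'$ multiplies the oracle
variance by at most $(1-1/L)^{-1}+o(1)$. Therefore
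\[
\limsup_n\sup_{\Theta_n(c,\epsilon)}\var(\hat\alpha_{n,L})/v_k
\le(1-1/L)^{-1}.
\]
For each integer $p\ge3$, choose $L_p\ge p$ suitable for
$(c,\epsilon)=(2+1/p,1/p)$. Then choose increasing $n_p$ so that the supremum
is at most $1+2/p$ for $n\ge n_p$. Put $\hat\alpha_n=\hat\alpha_{n,L_p}$ for
$n_p\le n<n_{p+1}$, and $\hat\alpha_n=\alpha^{(0)}$ for $n<n_3$. The sets
$\Theta_n(2+1/p,1/p)$ increase with $p$, and no unbiased estimator has
variance below $v_k$. This proves (i).

(ii) Take $k=\lfloor n/2\rfloor$, and choose $\alpha$ so that $m^2=c\log n$.
Let $\mu_i=\alpha(\ind\{i>k\}-(n-k)/n)$, so that $\|\mu\|^2=m^2$. Let $p_+$,
$p_-$, $p_0$ and $p_1$ be the densities of the data with mean vectors $\mu$,
$-\mu$, $0$ and $(0,\ldots,0,1)'$. The first two correspond to points of
$\Theta_n(c,\epsilon)$ for large $n$, and the last has shift 1. We have
$\int p_1^2/p_0=e$ and $p_0=e^{m^2/2}\sqrt{p_+p_-}$. Hence
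\[
1=\Big(\int\bar\alpha_np_1\Big)^2\le e\int\bar\alpha_n^2p_0
\le e^{1+m^2/2}\max_\pm\int\bar\alpha_n^2p_\pm .
\]
Under one of $p_\pm$, the variance of $\bar\alpha_n$ is thus at least
$e^{-1}n^{-c/2}-\alpha^2$. Since $\alpha^2=O(n^{-1}\log n)$, $v_k=O(1/n)$ and
$c<2$, the ratio diverges. $\Box$

\medskip
We turn to theorem~\ref{t.surv}, and assume B1--B5 and C1 from now on. Put
$m_n=\sqrt n\|\omega_n\|$. It suffices to argue along a subsequence on which
$\omega_n\to\omega_0$, $\zeta_n\to\zeta_0$, and $m_n$ either is bounded or
tends to infinity. Then $P_n$ converges in total variation to a law $P_0$. We
use three elementary facts.

\emph{Smoothness.} Integration by parts gives
$|\int_0^Vge^rd(A-A^\ast)|\le C\|g\|_v\sup|A-A^\ast|$. By B1 and B2,
uniformly in the data and over bounded sets of parameters,
\begin{equation}\label{e.taylor}
S_j(\psi+e)(g)=S_j(\psi)(g)-e(s_j(\psi)g)+O(\|e\|^2\|g\|_v).
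\end{equation}
Moreover, $s_j(\psi)$ is bounded and Lipschitz in $\psi$ as an operator on
$(\cH,\|\cdot\|_v)$. Similarly, $\xi_j(\psi,v)=v'\bar\xi_j(\psi,v)$, where
$\bar\xi_j(\psi,v)=\int_0^1(\partial_v\xi_j)(\psi,tv)dt$ is bounded and has
bounded first and second derivatives. The conditional densities of the two
regimes have ratio $1+O(\|\omega_n\|)$. So a bounded function with
conditional mean zero in one regime has conditional mean $O(\|\omega_n\|)$ in
the other.

\emph{A maximal inequality.} If $\Phi(X)$ is a uniformly bounded element of a
separable Hilbert space, then
\begin{equation}\label{e.max}
\E\sup_y\|(\pp^f-P_n)\Phi\,\ind\{Y\le y\}\|=O(n^{-1/2}).
\end{equation}
To see this, symmetrize, order the subjects by $Y$, and apply Doob's
inequality to the resulting Rademacher sum.

\emph{Identifiability.} Given $(Z,Y)$, uncensored times have a positive
density on $(0,\tau)$. Suppose that $A=A_0$ and that $S_j(\psi)(g)=0$ almost
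surely on an event determined by $Y$. On that event, $f_j$ then solves a
homogeneous linear Volterra equation with bounded kernel. By Gronwall's
inequality, $f_j(t)=0$ for almost all $t$. Likewise, if two values $v$ and
$v^\ast$ give the same conditional law on such an event, then
$(v-v^\ast)'W(t)=0$ there for almost all $t$, because $\Lambda$ is strictly
decreasing. By left-continuity and B4, $f_1=0$ on $\{Y\le a\}$ forces
$g_\beta=0$ and $g_A=0$ almost everywhere, and $v'W=0$ on $\{Y>b\}$ forces
$v=0$.

\begin{lemma}\label{l.anchor}
Let $e_f=\tilde\psi_f-\psi_n$.
\begin{itemize}
\item[(i)] There is a random linear functional $\bar e_f$, depending only on
$F_f$, with $\E\bar e_f(g)=0$ for all $g$, $\E\|\bar e_f\|^2=O(1/n)$ and
$\|e_f-\bar e_f\|=o_P(n^{-1/2})$.
\item[(ii)] If $g_n$ is any random sequence with $\|g_n\|_v=O_P(1)$ and
$\|g_n\|_2=o_P(1)$, then $e_f(g_n)=o_P(n^{-1/2})$.
\end{itemize}
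\end{lemma}

{\it Proof.} The criterion defining $\tilde\omega$ converges in probability,
uniformly on $\Omega$, to $P_0\ind\{Y>b\}l(\beta_0,v,A_0)$. By
identifiability, $\omega_0$ is the unique maximizer of this limit. Thus
$\|e_f\|=o_P(1)$, and $\tilde\omega$ solves its score equation with
probability tending to one. By (\ref{e.taylor}), for $g=(0,g_\omega,0)$,
\begin{equation}\label{e.om}
e_f\big(\pp^f\ind\{Y>b\}s_2(\psi_n)g\big)
=\pp^f\ind\{Y>b\}S_2(\psi_n)(g)+O_P(\|e_f\|^2).
\end{equation}
The matrix multiplying $\tilde\omega-\omega_n$ on the left converges to the
Fisher information for $\omega$ on $\{Y>b\}$, which is nonsingular by
identifiability. Together with C1, this gives $\|e_f\|=O_P(n^{-1/2})$.

For (ii), only the $A$ component needs an argument. Fix $\epsilon>0$. By C1,
for large $n$ and with probability at least $1-\epsilon$,
$\sqrt n(\tilde A-A_0)$ is uniformly within $\epsilon$ of one of finitely
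many continuously differentiable functions $z$. On this event,
\[
\sqrt n\,\Big|\int g_{n,A}\,d(\tilde A-A_0)\Big|
\le C\epsilon\|g_n\|_v+\|g_n\|_2\max_z\|\dot z\|_2,
\]
which proves (ii).

By (ii) and (\ref{e.max}), we may replace $\pp^f$ by $P_n$ on the left side
of (\ref{e.om}). Solve for $\tilde\omega-\omega_n$ and insert the expansion
in C1. The resulting $\bar e_f$ is an average of mean zero terms. Its second
moment is $O(1/n)$, because the supremum of the empirical process over a
bounded Donsker class has bounded second moment (lemma~2.3.11 and
theorem~2.14.5 of \cite{vw96}). $\Box$

\begin{lemma}\label{l.wts}
In all cases, $\sup_y|w_j(y)|=O_P(1)$.
\begin{itemize}
\item[(i)] Let $m_n\to\infty$. With probability tending to one, $w_j$
vanishes outside regime $j$. Moreover, both
$P_n(w_j(Y)-\ind\{j_{\zeta_n}(Y)=j\})^2$ and
$P_n\{j_{\hat\zeta}(Y)\ne j_{\zeta_n}(Y)\}$ tend to zero in probability.
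\item[(ii)] Let $m_n$ be bounded. There are functions $\bar w_j$, depending
only on $F_1$ and $F_2$, such that $\sup_y|w_j(y)-\bar w_j(y)|=o_P(1)$,
$\E_1\bar w_j(y)^2\le C$ for all $y$, and $\E_1\bar w_j(y)=0$ for all $y$
outside regime $j$.
\end{itemize}
\end{lemma}

{\it Proof.} Write $\ind_{jy}=\ind\{Y\in J_j(y)\}$. By smoothness,
lemma~\ref{l.anchor} and (\ref{e.max}), uniformly in $y$,
\[
Q_{jf}(y)=\hat\omega'\left\{n_fP_n\ind_{jy}\bar\xi_j(\psi_n,\omega_n)
+O_P(\sqrt n)\right\}.
\]
The function $\bar\xi_j(\psi_n,\omega_n)$ has conditional mean zero outside
regime $j$, so the expectation in this display is $O(\|\omega_n\|)$. Also
$\hat\omega-\omega_n=O_P(n^{-1/2})$. Hence, uniformly in $y$,
\begin{equation}\label{e.Q}
Q_{jf}(y)=\tfrac n3\,\mu_j(y)+O_P(1+m_n),\qquad
\mu_j(y)\equiv P_n\ind_{jy}\xi_j(\psi_n,\omega_n)=O(\|\omega_n\|^2).
\end{equation}
If $m_n$ is bounded, this gives $\sup|w_j|\le1+\sup|Q_{j2}|=O_P(1)$.

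(i) If $y$ is outside regime $j$, then $\mu_j(y)=0$. Otherwise, let $J$ be
the interval between $y$ and $\zeta_n$. The conditional mean of
$\xi_j(\psi_n,\omega_n)$ in regime $j$ is a chi-squared divergence, so
\[
\mu_j(y)=\E^{(3-j)}\big[\ind\{Y\in J\}
\{\omega_n'\bar\xi_j(\psi_n,\omega_n)\}^2\big],
\]
where the superscript means that $T$ is generated from the other regime. We
claim that for each $\epsilon>0$ there is a $c>0$ such that, for large $n$,
$\mu_j(y)\ge c\|\omega_n\|^2$ whenever $\mathrm{P}[Y\in J]\ge\epsilon$. If
not, pass to a subsequence on which $\omega_n/\|\omega_n\|\to u$ and the
intervals converge to some $J$ of probability at least $\epsilon$. In the
limit, $u'\bar\xi_j=0$ on $\{Y\in J\}$. If $\omega_0\ne0$, this says that the
two regimes have the same law there. If $\omega_0=0$, it says that the score
in the direction $u$ vanishes there. In both cases, identifiability gives
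$u'W=0$ on $\{Y\in J\}$, contrary to B5. This proves the claim.

We have $\hat m/m_n\to1$ in probability, and $m_n\ll m_n^{3/2}\ll m_n^2$. By
(\ref{e.Q}), the following holds with probability tending to one. The
inequality $Q_{j1}(y)>1+\hat m^{3/2}$ fails for every $y$ outside regime $j$,
and it holds for every $y$ in regime $j$ with
$\mathrm{P}[Y\in J]\ge\epsilon$. Where it holds,
$w_j(y)=1+O_P(m_n^{-1/2})$ uniformly. Since $\epsilon$ is arbitrary and $Y$
has no atoms in $[a,b]$, all the assertions for $m_n\to\infty$ follow.

(ii) By smoothness,
$\xi_j(\psi_n+e,v)=\xi_j(\psi_n,v)+e(\dot\xi_j(v))+O(\|v\|\|e\|^2)$, where
$\dot\xi_j(v)\in\cH$ satisfies $\|\dot\xi_j(v)\|_v\le C\|v\|$. Define
\[
\bar Q_j(y)=n_2\,\pp^2\ind_{jy}\xi_j(\psi_n,\hat\omega)
+n_2\,\bar e_2\big(P_n\ind_{jy}\dot\xi_j(\hat\omega)\big),
\]
with $\hat\omega$ held fixed under $P_n$. Here $\hat m=O_P(1)$. Apply
(\ref{e.max}) to $\dot\xi_j(\hat\omega)/\|\hat\omega\|$ given the pilot, and
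then use both parts of lemma~\ref{l.anchor}. This yields
$\sup_y|Q_{j2}(y)-\bar Q_j(y)|=o_P(1)$.

Let $\bar w_j$ be $w_j$ with $\bar Q_j$ in place of $Q_{j2}$. Its denominator
depends only on the pilot, and exceeds $1+\hat m^{3/2}\ge1\vee\hat m$
wherever the weight is nonzero. If $y$ is outside regime $j$, both terms of
$\bar Q_j(y)$ have conditional mean zero. For every $y$, the first term has
conditional mean $O(\hat m\,m_n)$ and conditional variance $O(\hat m^2)$, and
the second has conditional second moment $O(\hat m^2)$. The three properties
of $\bar w_j$ follow. $\Box$

\begin{lemma}\label{l.dir}
The operators $\sigma_n$ are invertible, with uniformly bounded inverses.
There is a constant $K_0$ such that $\mathrm{P}[\|\hat h\|_v\le K_0]\to1$. If
$m_n\to\infty$, then $\|\sigma_n\hat h-h\|_2=o_P(1)$.
\end{lemma}

{\it Proof.} Let $\sigma[\omega,z]$ be the information operator of the model
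with effect $\omega$ and known threshold $z\in[a,b]$. We show that it is
invertible by the Fredholm argument used in \cite{ks07}. By (\ref{e.hess}),
it is the sum of two operators. The first fixes the Euclidean components and
multiplies $g_A(t)$ by $\E[\ind\{V\ge t\}e^{r(t)}\phi(H)]$. This function has
bounded variation, and it is bounded away from zero because $\ddot\Lambda>0$
makes $\phi$ positive. So the first operator is invertible. The second sends
$g$ to an element of norm at most $C\|g\|_2$, so it is compact by Helly's
theorem. Differentiating the identity that the score $S$ has mean zero gives
\begin{equation}\label{e.info}
\E S(g)^2=g_\beta'(\sigma g)_\beta+g_\omega'(\sigma g)_\omega
+\int g_A(\sigma g)_A\,dA_0\le C\|g\|_2\|\sigma g\|_2 .
\end{equation}
If $\sigma g=0$, then (\ref{e.info}) and identifiability give $\|g\|_2=0$.
The second operator then annihilates $g$, so the first does too, and $g=0$.
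Thus $\sigma[\omega,z]$ is invertible. By smoothness and B5 it is continuous
in $(\omega,z)$ in operator norm, so the inverses are uniformly bounded on
$\Omega\times[a,b]$.

Let $\sigma_n^\circ=P_ns_{j_{\hat\zeta}(Y)}(\psi_n)$. If $m_n$ is bounded,
then $\|\sigma_n^\circ-\sigma[\omega_n,\hat\zeta]\|=O(\|\omega_n\|)\to0$. If
$m_n\to\infty$, then $\|\sigma_n^\circ-\sigma_n\|=o_P(1)$ by
lemma~\ref{l.wts}(i). In both cases, with probability tending to one,
$g^\circ=(\sigma_n^\circ)^{-1}h$ exists and $\|g^\circ\|_v\le C$. Next,
\begin{equation}\label{e.op}
\sup_{\|g\|_v\le1}\|(\hat\sigma-\sigma_n^\circ)g\|_2=O_P(n^{-1/2}).
\end{equation}
Indeed, replacing $\tilde\psi_1$ by $\psi_n$ costs $O_P(n^{-1/2})$. The
operator $s_j(\psi_n)$ is multiplication by a bounded function plus an
operator of bounded Hilbert--Schmidt norm, and (\ref{e.max}) applies to the
function and to that operator.

We can approximate $g^\circ$ arbitrarily well in $\|\cdot\|_2$ by admissible
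step functions of norm at most $\|g^\circ\|_v+1$, and $\sigma_n^\circ$ is
continuous in $\|\cdot\|_2$. By (\ref{e.op}), the infimum of (\ref{e.tik}) is
therefore at most $Cn^{-1/4}$ with probability tending to one. This bounds
$\|\hat h\|_v$ by a constant and gives $\|\hat\sigma\hat h-h\|_2=o_P(1)$. The
last assertion now follows from (\ref{e.op}) and
$\|\sigma_n^\circ-\sigma_n\|=o_P(1)$. $\Box$

\medskip
{\it Proof of theorem~\ref{t.surv}.} For weights $w=(w_1,w_2)$, put
$\sigma_w=P_n\sum_jw_j(Y)s_j(\psi_n)$ and
\[
\Gamma(w)=\bar e_3(h-\sigma_w\hat h)
+\pp^3\sum_jw_j(Y)S_j(\psi_n)(\hat h).
\]
Insert (\ref{e.taylor}) into (\ref{e.onestep}). Given the first two folds,
(\ref{e.max}) shows that $(\pp^3-P_n)\sum_jw_j(Y)s_j(\psi_n)\hat h$ tends to
zero in $\|\cdot\|_2$. This element is also $O_P(1)$ in $\|\cdot\|_v$.
Lemma~\ref{l.anchor} therefore gives
\begin{equation}\label{e.main}
\hat\psi^{(3)}(h)-\psi_n(h)=\Gamma(w)+o_P(n^{-1/2}).
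\end{equation}

Suppose first that $m_n\to\infty$. Lemmas~\ref{l.wts}(i) and~\ref{l.dir} give
$\|h-\sigma_w\hat h\|_2=o_P(1)$. By lemma~\ref{l.anchor}, the first term of
$\Gamma(w)$ is then $o_P(n^{-1/2})$. Consider the function
\[
\sum_jw_j(Y)S_j(\psi_n)(\hat h)-S_n^\ast(\sigma_n^{-1}h).
\]
With probability tending to one it has $P_n$-mean exactly zero, since $w_j$
vanishes outside regime $j$. Its second moment under $P_n$ tends to zero in
probability, by lemma~\ref{l.wts}(i) and by (\ref{e.info}) applied to
$g=\hat h-\sigma_n^{-1}h$. Chebyshev's inequality, given the first two folds,
yields $\Gamma(w)=\pp^3S_n^\ast(\sigma_n^{-1}h)+o_P(n^{-1/2})$. Averaging
over the rotations proves (ii). The leading term in (ii) has mean zero and
bounded variance.

Suppose next that $m_n$ is bounded. For fixed $\hat h$, let
$u_j(y)=\E[S_j(\psi_n)(\hat h)\mid Y=y]$. This function vanishes in regime
$j$, and is $O(\|\omega_n\|\|\hat h\|_v)$ elsewhere. Given the first two
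folds, $\sqrt n\{\Gamma(w)-\Gamma(\bar w)\}$ therefore has second moment at
most $C(1+m_n^2)\|\hat h\|_v^2\sum_j\sup|w_j-\bar w_j|^2$, which tends to
zero in probability. By (\ref{e.main}) and lemma~\ref{l.dir},
\[
\sqrt n\{\hat\psi^{(3)}(h)-\psi_n(h)\}=\Gamma_n+o_P(1),\qquad
\Gamma_n\equiv\sqrt n\,\Gamma(\bar w)\ind\{\|\hat h\|_v\le K_0\}.
\]
The same calculation, with $\E_1\bar w_j(y)^2\le C$, gives
$\E\Gamma_n^2\le C$. The first term of $\Gamma(\bar w)$ has mean zero given
the first two folds. Given the pilot, the second term has mean
\[
\sum_j\int\E_1[\bar w_j(y)]\,u_j(y)\,\mathrm{P}[Y\in dy].
\]
The integrand vanishes identically, because $u_j=0$ in regime $j$ and
$\E_1\bar w_j=0$ outside it. Hence $\E\Gamma_n=0$, and the same is true for
the other rotations.

In both cases, then, $\sqrt n\{\hat\psi_n(h)-\psi_n(h)\}$ differs by $o_P(1)$
from a sequence with mean zero and bounded second moment. Such a sequence is
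tight and uniformly integrable, which proves (i). $\Box$

\end{document}
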